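\documentclass[a4paper,11pt,abstract=on]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Forward-Evaluation Thresholds for the Generalized Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
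\maketitle

\begin{abstract}
The generalized operator norm $\|A/B\|=\max_{v\neq0}\|Av\|/\|Bv\|$ of two linear maps on $\R^d$ can be computed from forward evaluations $x\mapsto(Ax,Bx)$ alone. In this paper, we determine how many evaluations are needed, including the leading constant. Suppose that $I\preceq B^\T B\preceq\kappa I$. Computing $\|A/B\|^2$ up to a factor $1+\eps$ takes $(\frac{\kappa}{\kappa+2\eps})^2d+o(d)$ evaluations, whereas finding a vector that attains this accuracy takes $\frac{\kappa}{\kappa+\eps}d+o(d)$. Thus the value is strictly cheaper than a maximizer. We also find the exact threshold for an upper bound that remains valid when the assumption on $B$ fails. The thresholds for the value are attained by an explicit, nonadaptive extrapolation of Ritz values. The matching lower bounds hold for all adaptive randomized methods and every fixed success probability above one half. They rest on an exact integral identity that hides an outlying eigenvalue in a random compression. For example, $\|A\|$ can be enclosed within a factor two with $d/49+o(d)$ evaluations and no fewer, while a vector of the same quality needs $d/4+o(d)$.
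\end{abstract}

\section{Introduction}
\label{sec:intro}

Step-size rules, stability constants, and signal-to-noise ratios are often given by the smallest constant $c$ with $\|Av\|\leq c\|Bv\|$ for all $v\in\R^d$. This constant is the generalized operator norm $\|A/B\|$. If adjoints are available, it can be computed by Krylov methods. For $B=I_d$, a fixed relative accuracy then costs $\mathcal O(\log d)$ products with $A$ and $A^\T$ \cite{KW}.

Bresch \cite{Bresch} studies $\|A/B\|$ when both maps are black boxes without adjoints. The methods proposed there evaluate $A$ and $B$ on random directions, improve a vector $v$, and report $\|Av\|/\|Bv\|$. Since $d$ evaluations reveal both matrices, it is natural to ask what can be known about $\|A/B\|$ after $q<d$ evaluations, and whether one has to find a good vector in order to know it. We answer both questions exactly in the limit of large dimension.

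\paragraph{Adjoint-free Methods and Known Bounds.}
Random-plane methods were introduced for the operator norm in \cite{BLSW}, for generalized Rayleigh quotients in \cite{BMSS}, and for $\|A/B\|$ in \cite{Bresch}. Bresch and Melnyk \cite{BM} prove linear convergence under a spectral gap. Their rate contains a factor $1/(d-1)$, and they ask whether another adjoint-free method can avoid it. Halikias, Hochstenbach, and Townsend \cite{HHT} prove lower bounds in the forward-only model, in particular for low-rank approximation and for the Frobenius norm.

The sketching literature determines the size of linear sketches for the operator norm up to constant factors \cite{LNW,LW}. Closest to our upper bound is the work of Swartworth and Woodruff \cite{SW}. They estimate the eigenvalues of a symmetric matrix $M$ from a $q\times q$ Gaussian sketch with additive error $\mathcal O(\|M\|_F/\sqrt q)$. For $M=A^\T A$ this error is $\mathcal O(\sqrt{d/q}\,\|A\|^2)$, which anticipates the square root in our result. At a fixed accuracy, however, $q$ is proportional to $d$, so that the whole question lies in the constant. To our knowledge, this constant was not known even for $B=I_d$.

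\paragraph{Random Compressions and Hidden Eigenvalues.}
In the worst case, $q$ evaluations reveal only the compressions of $A^\T A$ and $B^\T B$ to a random $q$-dimensional subspace. This use of rotation invariance is standard, see \cite{SWYZ}. The limiting spectrum of a compression is described by free probability \cite{NS}, and for projections by Wachter's law \cite{Wachter}. An isolated eigenvalue leaves a visible outlier only above a critical level \cite{BBP,BGN}. In that case it can be recovered by inverting the outlier map \cite{BaiDing}. Our estimator is of this type. We show that it is an upper bound for \emph{every} matrix, with high probability, and compute its largest possible overestimate.

For the classical spiked models, it is known that a subcritical eigenvalue cannot be detected reliably, although a log-determinant statistic still detects it better than chance \cite{OMH,JO}. We construct a prior whose likelihood ratio is, up to a negligible factor, such a determinant. We then cancel this determinant by finitely many small additional eigenvalues, in the spirit of moment matching \cite{LNS}.

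\paragraph{Relevance.}
A quotient $\|Av\|/\|Bv\|$ bounds the norm from below, whereas a step size or a stability proof needs a bound from above. Our estimator provides one from fewer than $d$ evaluations. The lower bounds give a benchmark for every forward-only method, whatever its sampling rule, curvature model, or memory.

\paragraph{Contributions, Outline, and Scope.}
Let $I_d\preceq B^\T B\preceq\kappa I_d$. The main result, Thm.~\ref{thm:main} in §~\ref{sec:prelim}, shows that the best factors to which $q$ evaluations determine $\|A/B\|^2$ are asymptotically
\[
    1+\kappa\Bigl(\frac dq-1\Bigr)\quad\text{through a vector},
    \qquad
    1+\frac\kappa2\Bigl(\sqrt{\frac dq}-1\Bigr)\quad\text{as a number}.
\]
It also gives the sharp threshold for an upper bound that is valid for every injective $B$. In §~\ref{sec:construction} we construct methods attaining the three thresholds. In §~\ref{sec:optimality} we prove that none of them can be improved. Costs and examples are discussed in §~\ref{sec:complexity}. The thresholds refer to fixed $\kappa$ and fixed accuracy as $d\to\infty$, while the validity of our upper bounds is proved with an explicit failure probability in finite dimension.

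\section{Preliminaries}
\label{sec:prelim}

We first fix the access model and state the main result. Then we collect three facts on random compressions.

\subsection{Evaluation Problem}

For $A\in\R^{m\times d}$ and $B\in\R^{\ell\times d}$ with $\rank(B)=d$, write
\[
    C\coloneqq A^\T A,\qquad D\coloneqq B^\T B,\qquad
    f(v)\coloneqq\frac{\scp{v}{Cv}}{\scp{v}{Dv}},\qquad
    \lambda_1\coloneqq\max_{v\neq0}f(v)=\|A/B\|^2 .
\]
For $\kappa\geq1$, let $\mathcal P_\kappa$ be the set of pairs $(A,B)$ with $I_d\preceq D\preceq\kappa I_d$, where $m$ and $\ell$ are arbitrary. The case $\kappa=1$ is the operator norm $\|A\|$.

One \emph{evaluation} maps a vector $x\in\R^d$ to $(Ax,Bx)$. A \emph{method} chooses each vector, and finally its output, as a measurable function of a random seed and the previous answers. Arithmetic and memory are not restricted. Fix $\eps>0$ and $\varrho\in(\frac12,1)$. We consider three tasks.
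\begin{description}
    \item[(vec)] Return $v\neq0$ such that $(1+\eps)f(v)\geq\lambda_1$ with probability at least $\varrho$, for every pair in $\mathcal P_\kappa$.
    \item[(val)] Return $\widehat\lambda\in[0,\infty]$ such that $\lambda_1\leq\widehat\lambda\leq(1+\eps)\lambda_1$ with probability at least $\varrho$, for every pair in $\mathcal P_\kappa$.
    \item[(cert)] Solve (val) in such a way that, in addition, $\widehat\lambda\geq\lambda_1$ with probability at least $\varrho$ for \emph{every} pair with $\rank(B)=d$.
\end{description}
Let $q_{\mathrm{vec}}(d)$, $q_{\mathrm{val}}(d)$, and $q_{\mathrm{cert}}(d)$ be the least numbers of evaluations with which these tasks can be solved.

\begin{theorem}
\label{thm:main}
For all $\kappa\geq1$, $\eps>0$, and $\varrho\in(\frac12,1)$, we have, as $d\to\infty$,
\begin{align*}
    \frac{q_{\mathrm{vec}}(d)}d&\to\gamma_{\mathrm{vec}}\coloneqq\frac{\kappa}{\kappa+\eps},\\
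    \frac{q_{\mathrm{val}}(d)}d&\to\gamma_{\mathrm{val}}\coloneqq\Bigl(\frac{\kappa}{\kappa+2\eps}\Bigr)^2,\\
    \frac{q_{\mathrm{cert}}(d)}d&\to\gamma_{\mathrm{cert}}\coloneqq\Bigl(\frac{\kappa+\eps(\kappa-1)}{\kappa+\eps(\kappa+1)}\Bigr)^2 .
\end{align*}
Above each threshold, a nonadaptive method succeeds with probability tending to one. The lower bounds already hold for $m=\ell=d$.
\end{theorem}

All limits below refer to $d\to\infty$ with $q/d\to\gamma\in(0,1)$, and $o_\PP(1)$ denotes a term tending to zero in probability. A statement proved for every deterministic sequence of inputs from a class holds uniformly over that class. We set
\[
    \eta\coloneqq\tfrac12\bigl(\gamma^{-1/2}-1\bigr).
\]
Then
\begin{equation}
\label{eq:thresholds}
    \gamma>\gamma_{\mathrm{val}}\iff\eta\kappa<\eps,
    \qquad
    \gamma>\gamma_{\mathrm{cert}}\iff\eta\bigl(\kappa+\eps(\kappa-1)\bigr)<\eps,
\end{equation}
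and the same equivalences hold with all inequalities reversed.

\subsection{Properties of Random Compressions}

Let $1\leq q<d$. A \emph{uniform frame} $Q\in\R^{d\times q}$ consists of the first $q$ columns of a Haar orthogonal matrix. Its range is denoted by $E$. For a symmetric $M\in\R^{d\times d}$, the compression $Y\coloneqq Q^\T MQ$ has eigenvalues $y_1\geq\dots\geq y_q$, the Ritz values. We abbreviate $zI-Y$ by $z-Y$ and define
\[
    \zeta_M(\omega)\coloneqq\omega-\frac{d-q}{\tr(\omega-M)^{-1}},
    \qquad
    \widehat\omega(z)\coloneqq z+\frac{d-q}{\tr(z-Y)^{-1}}
\]
for $\omega>\lambda_{\max}(M)$ and $z>y_1$. The function $\widehat\omega$ is increasing and depends only on $Y$. It is the empirical subordination function of free compression. The following lemmas are versions of familiar facts. We need them for arbitrary bounded sequences of matrices, so we prove them in Appendix~\ref{sec:app}.

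\begin{lemma}
\label{lem:graph}
Let $Mu=\mu u$ with $\|u\|=1$. Let $E'$ be the orthogonal projection of $E$ onto $u^\perp$, and let $Y'$ be the compression of $M$ to $E'$, with eigenvalues $y_1'\geq\dots\geq y_q'$. Almost surely, $E=\{x+\scp axu\mid x\in E'\}$ for a unique $a\in E'\setminus\{0\}$, and the following holds.
\begin{enumerate}[label=\roman*)]
    \item $E'$ is a uniform $q$-dimensional subspace of $u^\perp$. Given $E'$, the vector $a$ has the law of $g/\sqrt\chi$, where $g$ is standard Gaussian in $E'$ and $\chi\sim\chi^2_{d-q}$ is independent of $g$.
    \item $y_j'\geq y_{j+1}$ and $y_j\geq y_{j+1}'$ for $1\leq j<q$.
    \item If $z>\max\{y_1,y_1'\}$, then
    \begin{equation}
    \label{eq:schur}
        0<\frac1{\scp{u}{Q(z-Y)^{-1}Q^\T u}}=z-\mu+\frac1{\scp{a}{(z-Y')^{-1}a}} .
    \end{equation}
    The condition on $z$ is satisfied whenever $y_1<z\leq\mu$.
\end{enumerate}
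\end{lemma}

\begin{lemma}
\label{lem:edge}
For $\omega>\lambda_{\max}(M)$ and $\delta>0$, we have
\[
    \PP\bigl(y_1\geq\zeta_M(\omega)+\delta\bigr)
    \leq\exp\Bigl(-\frac1{8d}\Bigl(\frac{\delta d}{\omega-\lambda_{\min}(M)}-1\Bigr)_+^2\Bigr).
\]
\end{lemma}

\begin{lemma}
\label{lem:resolvent}
Fix $\delta>0$. Let $M$, $\omega$, and $z$ be deterministic and bounded as $d\to\infty$, with $\omega\geq\lambda_{\max}(M)+\delta$ and $z\geq\zeta_M(\omega)+2\delta$. With probability tending to one,
\[
    y_1\leq z-\delta
    \qquad\text{and}\qquad
    \lambda_{\max}(M)+\tfrac\delta2\leq\widehat\omega(z)\leq\mathcal O(1).
\]
Moreover,
\[
    \tfrac1d\tr(z-Y)^{-1}=\tfrac1d\tr(\widehat\omega(z)-M)^{-1}+o_\PP(1),
    \qquad
    \zeta_M(\widehat\omega(z))=z+o_\PP(1).
\]
\end{lemma}

\section{Construction of the Estimators}
\label{sec:construction}

The largest Ritz value underestimates $\lambda_{\max}(M)$. The other Ritz values indicate how much may be missing. For $1\leq J<q$ and $\tau\in(0,1)$, define
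\begin{equation}
\label{eq:theta}
    \theta(Y)\coloneqq y_1+\frac{1+\tau}{1-\tau}\,(d-q)\Bigl(\sum_{j>J}\frac1{y_1-y_j}\Bigr)^{-1},
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. In asymptotic statements we take $J=\lceil d^{3/4}\rceil$ and $\tau=d^{-1/4}$. Note that $\theta(cY+tI_q)=c\,\theta(Y)+t$ for $c>0$ and $t\in\R$.

Since $\lambda_1\leq t$ is equivalent to $C-tD\preceq0$, we apply \eqref{eq:theta} along the pencil $C-tD$. One additional evaluation fixes the scale of $t$. This gives Alg.~\ref{alg:main}.

\begin{algorithm}[htb]
\caption{Ritz Extrapolation from $q+1$ Evaluations}
\label{alg:main}
\begin{algorithmic}
    \State \textbf{Given} forward access to $A$ and $B$ with $\rank(B)=d$, and $J<q<d$, $\tau\in(0,1)$.
    \State \textbf{Sample} a uniform $x^0\in\mathbb S^{d-1}$ and an independent uniform frame $Q\in\R^{d\times q}$.
    \State \textbf{Evaluate} $f(x^0)$, $C_Q=(AQ)^\T(AQ)$, and $D_Q=(BQ)^\T(BQ)$.
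    \For{$i=0,\dots,d$}
        \State \textbf{Set} $t_i=(1+d^{-1/2})^if(x^0)$ and $\theta_i=\theta(C_Q-t_iD_Q)$.
    \EndFor
    \State \textbf{Return} $\widehat\lambda_{\mathrm{val}}=\min_i\bigl(t_i+\max\{\theta_i,0\}\bigr)$ and $\widehat\lambda_{\mathrm{cert}}=\min\{t_i\mid\theta_i\leq0\}$, with $\min\emptyset=\infty$.
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $\kappa$ nor $\eps$.

\begin{theorem}
\label{thm:upper}
The outputs of Alg.~\ref{alg:main} have the following properties.
\begin{enumerate}[label=\roman*)]
    \item Let $\rank(B)=d$. With probability at least
    \[
        1-(d+1)\bigl(e^{-J\tau^2/4}+e^{-(d-q)\tau^2/8}\bigr),
    \]
    we have $\widehat\lambda_{\mathrm{cert}}\geq\lambda_1$ and, if $D\succeq I_d$, also $\widehat\lambda_{\mathrm{val}}\geq\lambda_1$.
    \item Let $(A,B)\in\mathcal P_\kappa$. With probability tending to one, $\widehat\lambda_{\mathrm{val}}\leq(1+\eps)\lambda_1$ if $\gamma>\gamma_{\mathrm{val}}$, and $\widehat\lambda_{\mathrm{cert}}\leq(1+\eps)\lambda_1$ if $\gamma>\gamma_{\mathrm{cert}}$.
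\end{enumerate}
\end{theorem}

For our choice of $J$ and $\tau$, the probability in i) tends to one. The two parts of the theorem follow from the corresponding statements for a single matrix.

\subsection{Validity of the Extrapolation}

\begin{proposition}
\label{prop:valid}
For every symmetric $M\in\R^{d\times d}$,
\[
    \PP\bigl(\theta(Y)<\lambda_{\max}(M)\bigr)\leq e^{-J\tau^2/4}+e^{-(d-q)\tau^2/8}.
\]
\end{proposition}
\begin{proof}
Apply Lem.~\ref{lem:graph} with $\mu=\lambda_{\max}(M)$. In an ordered eigenbasis of $Y'$ we may write $a_j=g_j/\sqrt\chi$ with independent standard Gaussians $g_j$. Put $S_j\coloneqq g_1^2+\dots+g_j^2$ and consider the event
\begin{equation}
\label{eq:event}
    S_j\geq(1-\tau)j\quad\text{for all }J\leq j\leq q,
    \qquad
    \chi\leq(1+\tau)(d-q).
\end{equation}
The means $S_j/j$ form a reverse martingale. By Doob's inequality and Chernoff's bound, the first condition fails with probability at most $\exp(\frac J2(\tau+\log(1-\tau)))\leq e^{-J\tau^2/4}$. By Chernoff's bound, the second fails with probability at most $e^{-(d-q)\tau^2/8}$.

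Assume \eqref{eq:event}. If $\mu=y_1$, then $\theta(Y)\geq\mu$. Otherwise take $z\in(y_1,\mu)$, and put $c_j\coloneqq(z-y_{j+1})^{-1}$ for $j<q$ and $c_q\coloneqq0$. Parts ii) and iii) of Lem.~\ref{lem:graph} give
\[
    \frac{\chi}{\mu-z}>\sum_{j=1}^q\frac{g_j^2}{z-y_j'}\geq\sum_{j=1}^{q-1}c_jg_j^2=\sum_{j=1}^{q-1}(c_j-c_{j+1})S_j .
\]
The weights $c_j$ are nonincreasing, and $S_j\geq(1-\tau)(j-J+1)_+$. Hence the last sum is at least $(1-\tau)\sum_{j>J}(z-y_j)^{-1}$. Letting $z\downarrow y_1$ yields $\mu\leq\theta(Y)$.
\end{proof}

\subsection{Accuracy of the Extrapolation}

The constant $\eta$ enters through the Kantorovich inequality.

\begin{proposition}
\label{prop:accurate}
Let $M$ be deterministic with spectrum in $[\mu_-,\mu_+]$, where $\mu_-<\mu_+$. Then
\[
    \theta(Y)\leq\mu_++(\eta+o_\PP(1))(\mu_+-\mu_-).
\]
\end{proposition}
\begin{proof}
By affine equivariance, we may assume $[\mu_-,\mu_+]=[-1,1]$. The claim then reads $\theta(Y)\leq\gamma^{-1/2}+o_\PP(1)$.

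For $\omega>1$, the eigenvalues $\xi$ of $(\omega-M)^{-1}$ lie between $\xi_-=(\omega+1)^{-1}$ and $\xi_+=(\omega-1)^{-1}$. Let a bar denote their average. From $(\xi-\xi_-)(\xi_+-\xi)\geq0$ we get
\[
    \overline{\xi^2}\leq(\xi_-+\xi_+)\overline\xi-\xi_-\xi_+
    \leq\frac{(\xi_-+\xi_+)^2}{4\xi_-\xi_+}\,\overline\xi^{\,2}
    =\frac{\omega^2}{\omega^2-1}\,\overline\xi^{\,2}.
\]
Therefore,
\[
    \zeta_M'(\omega)=1-\Bigl(1-\frac qd\Bigr)\frac{\overline{\xi^2}}{\overline\xi^{\,2}}
    \geq\frac{(q/d)\,\omega^2-1}{\omega^2-1}.
\]
Fix $\sigma>0$ and put $\omega_0\coloneqq\gamma^{-1/2}+\sigma$. There is $c>0$ such that $\zeta_M'\geq c$ on $[\omega_0,\infty)$ for all large $d$. Thus $z\coloneqq\zeta_M(\omega_0+\sigma)\geq\zeta_M(\omega_0)+c\sigma$, and Lem.~\ref{lem:resolvent} applies with $\omega=\omega_0$ and $\delta=\min\{\sigma,c\sigma/2\}$.

If $\widehat\omega(z)>\omega_0+2\sigma$, then $\zeta_M(\widehat\omega(z))\geq z+c\sigma$. By the lemma, the probability of this event tends to zero. On the event $y_1\leq z-\delta$, the trace $\tr(z-Y)^{-1}$ is of order $d$, and
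\[
    \sum_{j>J}\frac1{y_1-y_j}\geq\tr(z-Y)^{-1}-\frac J\delta=(1-o(1))\tr(z-Y)^{-1}.
\]
Hence $\theta(Y)\leq\widehat\omega(z)+o(1)\leq\gamma^{-1/2}+3\sigma+o(1)$ with probability tending to one. Since $\sigma$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Condition on $x^0$, so that the $t_i$ are deterministic. The matrix $C_Q-t_iD_Q$ is the compression of $C-t_iD$.

For part i), Prop.~\ref{prop:valid} and a union bound give $C-t_iD\preceq\theta_iI_d$ for all $i$, with the stated probability. If $\theta_i\leq0$, this implies $\lambda_1\leq t_i$. If $D\succeq I_d$, it implies $C\preceq(t_i+\max\{\theta_i,0\})D$.

For part ii), both outputs vanish if $A=0$. Otherwise we rescale $A$ such that $\lambda_1=1$. Then $\|A\|\geq1$, and a leading right singular vector $u$ of $A$ satisfies $\scp{x^0}{u}^2/\kappa\leq f(x^0)\leq1$. Thus $d^{-2}\leq t_0\leq1$ with probability tending to one. In this case $t_d\to\infty$, and the grid has mesh $o(1)$ in $[1,1+\eps]$. For a grid point $t_i$ in this interval,
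\[
    -\kappa t_iI_d\preceq C-t_iD\preceq(1-t_i)D\preceq(1-t_i)I_d .
\]
So Prop.~\ref{prop:accurate} yields
\[
    \theta_i\leq1-t_i+\eta\bigl(1+(\kappa-1)t_i\bigr)+o_\PP(1).
\]
The first grid point in $[1,1+\eps]$ gives $\widehat\lambda_{\mathrm{val}}\leq1+\eta\kappa+o_\PP(1)$. The last one gives $\theta_i\leq-\eps+\eta(\kappa+\eps(\kappa-1))+o_\PP(1)$. Both assertions now follow from \eqref{eq:thresholds}.
\end{proof}

\subsection{Approximate Maximizers}

For (vec), the leading generalized eigenvector of $(C_Q,D_Q)$ is enough.

\begin{proposition}
\label{prop:ritz}
For $(A,B)\in\mathcal P_\kappa$,
\[
    \max_{v\in E\setminus\{0\}}f(v)\geq\Bigl(\frac1{1+\kappa(\gamma^{-1}-1)}-o_\PP(1)\Bigr)\lambda_1 .
\]
\end{proposition}
\begin{proof}
We may assume $\lambda_1=1$, so that $0\preceq C\preceq D\preceq\kappa I_d$. Let $u$ be a unit maximizer and put $\alpha\coloneqq\scp u{Cu}=\scp u{Du}\geq1$. The space $E$ contains
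\[
    QQ^\T u/\|Q^\T u\|^2=u+w,\qquad w\perp u,\qquad\|w\|^2=\|Q^\T u\|^{-2}-1=\gamma^{-1}-1+o_\PP(1).
\]
The direction of $w$ is uniform in $u^\perp$, so $\scp w{Cu}$ and $\scp w{Du}$ are $o_\PP(1)$. Hence
\[
    f(u+w)\geq\frac{\alpha}{\alpha+\kappa(\gamma^{-1}-1)}-o_\PP(1),
\]
and the quotient on the right is increasing in $\alpha$.
\end{proof}

\section{Optimality of the Construction}
\label{sec:optimality}

We first reduce an arbitrary method to a random compression. Then we show that an eigenvalue at relative distance less than $\eta$ from the rest of the spectrum can be hidden in such a compression.

\subsection{Reduction to Random Compressions}

By linearity, we may assume that a method evaluates exactly $q$ orthonormal vectors $x_1,\dots,x_q$. The next lemma is the usual invariance argument, cf.~\cite{SWYZ}.

\begin{lemma}
\label{lem:adaptive}
Let $C_0\succeq0$ and $D_0\succ0$ be random $d\times d$ matrices. Let $O,O_A,O_B$ be Haar orthogonal matrices, independent of each other and of $(C_0,D_0)$. Run a method on
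\[
    A=O_AC_0^{1/2}O,\qquad B=O_BD_0^{1/2}O .
\]
Then $Q\coloneqq O[x_1,\dots,x_q]$ is a uniform frame independent of $(C_0,D_0)$. The conditional law of the output given $(C_0,D_0,Q)$ is a function of $(Q^\T C_0Q,Q^\T D_0Q)$ that depends only on the method.
\end{lemma}
\begin{proof}
Condition on the seed and on $C_0,D_0,O_A,O_B$, and put $u_j\coloneqq Ox_j$. Then $x_{j+1}$ is a function of $u_1,\dots,u_j$. By induction, given $u_1,\dots,u_j$, the matrix $O$ is uniform among the orthogonal matrices with $Ox_i=u_i$ for $i\leq j$. Thus $u_{j+1}$ is uniform on the unit sphere of $\{u_1,\dots,u_j\}^\perp$. Hence $Q$ is a uniform frame independent of all conditioned variables.

The output is a function of the seed and the answers $O_AC_0^{1/2}Q$ and $O_BD_0^{1/2}Q$. Given $(C_0,D_0,Q)$, these three objects are independent. By Haar invariance, the law of each answer depends only on its Gram matrix.
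\end{proof}

\subsection{Hiding an Outlying Eigenvalue}

We write $\TV$ for the total variation distance between two laws, or between the laws of two random variables.

\begin{theorem}
\label{thm:hide}
Let $0<h_-<h_+<\eta$ and $\delta>0$. For all large $d$, there are random positive semidefinite matrices $M_0,M_1\in\R^{d\times d}$, independent of the uniform frame $Q$, such that
\[
    \|M_0\|\leq1,\qquad 1+h_-\leq\|M_1\|\leq1+h_+,\qquad
    \TV(Q^\T M_0Q,\,Q^\T M_1Q)\leq\delta .
\]
\end{theorem}

Up to scaling, both matrices will be finite-rank perturbations of a projection. Its rank is chosen to give equality, asymptotically, in the Kantorovich inequality used in Prop.~\ref{prop:accurate}. Put
\[
    p\coloneqq\frac{1-\sqrt\gamma}2,\qquad r\coloneqq\lfloor pd\rfloor,\qquad N\coloneqq d-q-r-1 .
\]
Then $N/d\to\nu\coloneqq1-\gamma-p=p(1+2\sqrt\gamma)$, so that $N\geq r$ for large $d$. Let $U\in\R^{r\times q}$ consist of the first $r$ rows of $Q$. Since $r+q\leq d$, the matrix $U$ has a Lebesgue density proportional to
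\begin{equation}
\label{eq:block}
    \det(I_r-UU^\T)^{N/2}\quad\text{on }\{\|U\|<1\},
\end{equation}
see \cite[Ch.~7]{Eaton}. For $M=\diag(\Sigma,0)$ with a positive definite $\Sigma\in\R^{r\times r}$, we have $Y=X^\T X$ with $X\coloneqq\Sigma^{1/2}U$.

For $\Sigma=I_r$, the function $\zeta_M(1+h)$ converges, locally uniformly in $h>0$, to
\begin{equation}
\label{eq:zeta}
    \zeta_*(h)\coloneqq\frac{(1+h)(\gamma h+p)}{h+p}
    =1-p+\frac{\gamma(h-\eta)^2}{h+p}
    =1-\frac{h(\nu-\gamma h)}{h+p}.
\end{equation}
The function $\zeta_*$ decreases from $1$ to $1-p$ on $(0,\eta)$ and increases to infinity on $(\eta,\infty)$.

\begin{lemma}
\label{lem:trace}
Let $h\in(0,\eta)$ and $z=\zeta_*(h)$. Then $\|U\|^2\leq1-p+o_\PP(1)$ and
\[
    \frac{1-z}d\tr(z-UU^\T)^{-1}=\frac{(1-p)h}{1+h}+o_\PP(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

Fix $b\in(1-p,1)$ and consider the convex set $\mathcal K\coloneqq\{X\in\R^{r\times q}\mid\|X\|^2\leq b\}$. Let $\mathcal A$ be the space of real power series about zero with radius of convergence greater than $b$. For $\varphi\in\mathcal A$, put
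\[
    L_\varphi(X)\coloneqq\tr\varphi(XX^\T),\qquad|\varphi|_*\coloneqq\max_{[0,b]}|\varphi'| ,
\]
and let $\PP_\varphi$ be the probability measure on $\mathcal K$ with density proportional to
\[
    \det(I_r-XX^\T)^{N/2}\,e^{L_\varphi(X)}.
\]
In particular, $\PP_0$ is the law of $U$ conditioned on $\mathcal K$.

\begin{lemma}
\label{lem:tilt}
Let $\varphi,\tilde\varphi\in\mathcal A$. For all large $d$ and all $\psi\in\mathcal A$,
\[
    \Var_\varphi(L_\psi)\leq8|\psi|_*^2,\qquad
    |\EE_\varphi L_\psi-\EE_{\tilde\varphi}L_\psi|\leq8|\psi|_*|\varphi-\tilde\varphi|_*,\qquad
    \TV(\PP_\varphi,\PP_{\tilde\varphi})\leq\sqrt2\,|\varphi-\tilde\varphi|_* .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

For $h\in(0,\eta)$ with $\zeta_*(h)>b$, define $\varphi_h\in\mathcal A$ by
\[
    \varphi_h(y)\coloneqq\frac12\log\frac{1-y}{\zeta_*(h)-y}.
\]
The main step is to show that moving an eigenvalue of $\Sigma$ from $1$ to about $1+h$ has the same effect as tilting by $\varphi_h$.

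\begin{proposition}
\label{prop:prior}
Fix $\sigma>0$ and $h_1,\dots,h_n\in(0,\eta)$ with $z_j\coloneqq\zeta_*(h_j)>b$, and put $\varphi\coloneqq\sum_j\varphi_{h_j}$. For all large $d$, there is a random matrix $\Sigma\succeq I_r$, independent of $Q$, such that
\[
    \bigl|\,\|\Sigma\|-1-\max_jh_j\bigr|\leq\sigma
    \qquad\text{and}\qquad
    \TV(\Sigma^{1/2}U,\PP_\varphi)\to0 .
\]
\end{proposition}
\begin{proof}
We may assume $\max_jh_j+\sigma<\eta$.

\emph{The prior.} Put $v_j\coloneqq(\nu-\gamma h_j)/(1+h_j)$. This number is positive by \eqref{eq:zeta}, since $z_j<1$. Among the pairs of symmetric positive definite $n\times n$ matrices, choose a compact neighborhood $\mathcal N$ of
\begin{equation}
\label{eq:center}
    \bigl(\diag(h_1v_1,\dots,h_nv_n),\ \diag(v_1,\dots,v_n)\bigr)
\end{equation}
such that $|\lambda_{\max}(S^{-1}R)-\max_jh_j|\leq\sigma$ for all $(R,S)\in\mathcal N$. Let $\Omega$ be the compact set of pairs $(G,V)$, with $G=[g_1,\dots,g_n]\in\R^{r\times n}$ and $V\in\R^{n\times n}$ symmetric, for which $(G^\T G/d,V/d)\in\mathcal N$. Set
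\[
    \Sigma\coloneqq I_r+GV^{-1}G^\T,
\]
and draw $(G,V)\in\Omega$ with density proportional to
\begin{equation}
\label{eq:prior}
    \det(\Sigma)^{(q+N)/2}\det(V)^{N/2}
    \exp\Bigl(-\frac12\tr V-\frac12\sum_{j=1}^n\frac{\|g_j\|^2}{1-z_j}\Bigr).
\end{equation}
Since $\|\Sigma\|-1=\lambda_{\max}(V^{-1}G^\T G)$, the bound on $\|\Sigma\|$ holds on all of $\Omega$.

Let $M=\diag(\Sigma,0)$ and $X=\Sigma^{1/2}U$. Only $n$ eigenvalues of $M$ differ from those of $\diag(I_r,0)$, and they stay below $1+\eta$ by a fixed amount. Hence $\zeta_M(1+\eta)\to\zeta_*(\eta)=1-p<b$, uniformly on $\Omega$. Since $\|X\|^2=y_1$, Lem.~\ref{lem:edge} gives
\begin{equation}
\label{eq:inK}
    \PP(X\in\mathcal K)\to1 .
\end{equation}

\emph{The marginal density.} Fix $X\in\mathcal K$ and write $Z\coloneqq XX^\T$, so that $Z\prec I_r\preceq\Sigma$. By \eqref{eq:block} and the matrix determinant lemma, the conditional density of $X$ given $(G,V)$ is a constant multiple of
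\[
    \frac{\det(\Sigma-Z)^{N/2}}{\det(\Sigma)^{(q+N)/2}}
    =\frac{\det(I_r-Z)^{N/2}\det(W)^{N/2}}{\det(\Sigma)^{(q+N)/2}\det(V)^{N/2}},
    \qquad W\coloneqq V+G^\T(I_r-Z)^{-1}G .
\]
The denominator cancels against \eqref{eq:prior}. We change variables from $(G,V)$ to $(G,W)$, which has Jacobian one. On $\Omega$ we have $W\succ0$, and the joint density becomes a constant multiple of
\[
    \det(I_r-Z)^{N/2}\cdot\det(W)^{N/2}e^{-\frac12\tr W}\cdot\prod_{j=1}^ne^{-\frac12\scp{g_j}{\Gamma_j^{-1}g_j}},
\]
where
\[
    \Gamma_j\coloneqq\Bigl(\frac{I_r}{1-z_j}-(I_r-Z)^{-1}\Bigr)^{-1}
    =(1-z_j)(I_r-Z)(z_j-Z)^{-1}\succ0 .
\]
Up to normalization, the last factors are the densities of independent variables $g_j\sim\mathcal N(0,\Gamma_j)$ and a standard Wishart matrix $W$ with $N+n+1$ degrees of freedom. Let $\pi(X)\in[0,1]$ be the probability that these variables satisfy $(G,W-G^\T(I_r-Z)^{-1}G)\in\Omega$. The Gaussian normalization $\prod_j\det(\Gamma_j)^{1/2}$ is a constant multiple of $e^{L_\varphi(X)}$. Integrating over $(G,W)$ therefore gives the exact identity
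\begin{equation}
\label{eq:identity}
    \PP(X\in\mathrm dX)=c_d\,\pi(X)\,\PP_\varphi(\mathrm dX)\qquad\text{on }\mathcal K,
\end{equation}
with a constant $c_d>0$.

\emph{The factor $\pi$.} Put $T_j\coloneqq\frac{1-z_j}d\tr(z_j-Z)^{-1}$. By Lem.~\ref{lem:trace}, this bounded statistic converges in $\PP_0$-probability to $(1-p)h_j/(1+h_j)$. It has the form $L_\psi/d$ with a fixed $\psi\in\mathcal A$. By the first two bounds of Lem.~\ref{lem:tilt}, it has the same limit in $\PP_\varphi$-probability.

For the independent variables above, the entries of $G^\T G$, $G^\T(I_r-Z)^{-1}G$, and $W$ have variance $\mathcal O(d)$, uniformly in $X\in\mathcal K$. Their off-diagonal entries have mean zero. The diagonal entries of $G^\T G/d$ and $V/d$ have the means
\begin{align*}
    \frac{\tr\Gamma_j}d=(1-z_j)\Bigl(\frac rd+T_j\Bigr)&\to(1-z_j)\frac{p+h_j}{1+h_j}=h_jv_j,\\
    \frac{N+n+1}d-T_j&\to\nu-\frac{(1-p)h_j}{1+h_j}=v_j,
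\end{align*}
where the first line uses the last expression in \eqref{eq:zeta}. These limits form the pair \eqref{eq:center}. Chebyshev's inequality thus gives $\pi(X)\to1$ in $\PP_\varphi$-probability.

Integrating \eqref{eq:identity} and using \eqref{eq:inK} shows that $c_d\to1$. Hence
\[
    2\TV(\Sigma^{1/2}U,\PP_\varphi)=\PP(X\notin\mathcal K)+\EE_\varphi|c_d\pi-1|\to0 . \qedhere
\]
\end{proof}

It remains to cancel the tilt of a large eigenvalue by the tilts of small ones.

\begin{lemma}
\label{lem:cancel}
Let $0<\sigma<h_*<\eta$, $\zeta_*(h_*)>b$, and $\delta>0$. There are nonempty finite families $(h_j)$ and $(\tilde h_j)$ in $(0,\sigma)$, possibly with repetitions, such that
\[
    \Bigl|\varphi_{h_*}+\sum_j\varphi_{h_j}-\sum_j\varphi_{\tilde h_j}\Bigr|_*\leq\delta .
\]
\end{lemma}
\begin{proof}
We have $2\varphi_h'=k_{\zeta_*(h)}$ with $k_z(y)\coloneqq(z-y)^{-1}-(1-y)^{-1}$. Let $\mathcal G$ be the closure in $C([0,b])$ of the integer combinations of the $k_z$ with $z\in\mathcal I\coloneqq(\zeta_*(\sigma),1)$. This is an additive group. For $z\in\mathcal I$ and $t\in\R$, it contains
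\[
    \lim_{j\to\infty}j\,(k_z-k_{z+t/j})=t\,(z-\cdot)^{-2}.
\]
So $\mathcal G$ contains the closed linear span of the functions $(z-\cdot)^{-2}$, $z\in\mathcal I$.

Suppose that a finite signed measure on $[0,b]$ annihilates these functions. By analyticity, it annihilates $(z-\cdot)^{-2}$ for all $z>b$. Expanding at $z=\infty$ shows that all its moments vanish, so the measure is zero. By the Hahn--Banach theorem, $\mathcal G=C([0,b])$.

Now approximate $2\varphi_{h_*}'$ by an integer combination and separate its positive and negative terms. Adding one common element makes both families nonempty.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:hide}]
Choose $h_*\in(h_-,h_+)$, then $b\in(1-p,\zeta_*(h_*))$, and then $\sigma\in(0,h_*)$ with
\[
    \frac{1+h_*-\sigma}{1+2\sigma}\geq1+h_-,\qquad h_*+\sigma\leq h_+ .
\]
Take the families of Lem.~\ref{lem:cancel} for the tolerance $\delta/2$. They do not depend on $d$. Apply Prop.~\ref{prop:prior} to $(\tilde h_j)$ to obtain $\Sigma_0$, and to $(h_j)$ together with $h_*$ to obtain $\Sigma_1$. By Lem.~\ref{lem:tilt} and the triangle inequality,
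\[
    \TV(\Sigma_0^{1/2}U,\Sigma_1^{1/2}U)\leq\delta/\sqrt2+o(1).
\]
Moreover, $\|\Sigma_0\|\leq1+2\sigma$ and $|\|\Sigma_1\|-1-h_*|\leq\sigma$. Hence the matrices $M_i\coloneqq(1+2\sigma)^{-1}\diag(\Sigma_i,0)$ satisfy the norm bounds. Since $Q^\T M_iQ$ is the same function of $\Sigma_i^{1/2}U$ for $i=0,1$, the bound in total variation follows.
\end{proof}

\subsection{Matching Lower Bounds}

We now place the hidden eigenvalue in a pencil such that it raises the numerator and lowers the denominator at once.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The upper bounds follow from Thm.~\ref{thm:upper} and Prop.~\ref{prop:ritz}. For the lower bounds, let $q=\lfloor\gamma d\rfloor$ with $\gamma>0$ below the threshold in question. We use the random instances of Lem.~\ref{lem:adaptive} with
\[
    C_0=cM,\qquad D_0=\kappa I_d-(\kappa-c)M,\qquad c\in[1,\kappa],\quad M\succeq0 .
\]
Then $D_0\preceq\kappa I_d$. If $\|M\|=1+h$ and $c-h(\kappa-c)>0$, we have
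\begin{equation}
\label{eq:pencil}
    \lambda_{\min}(D_0)=c-h(\kappa-c),\qquad\lambda_1=\frac{c(1+h)}{c-h(\kappa-c)},
\end{equation}
and $\lambda_1$ is increasing in $h$. In particular, $\|M\|\leq1$ gives a pair in $\mathcal P_\kappa$ with $\lambda_1\leq1$.

For (val), \eqref{eq:thresholds} allows us to choose $h_+\in(\eps/\kappa,\eta)$. Put $c\coloneqq(1+\kappa h_+)/(1+h_+)$. At $h=h_+$, the two quantities in \eqref{eq:pencil} equal $1$ and $1+\kappa h_+>1+\eps$. If $h_-$ is close enough to $h_+$, the matrix $M_1$ of Thm.~\ref{thm:hide} therefore gives a pair in $\mathcal P_\kappa$ with $\lambda_1>1+\eps$.

For (cert), put $c\coloneqq1$ and $h_0\coloneqq\eps/(\kappa+\eps(\kappa-1))$. By \eqref{eq:thresholds}, $h_0<\eta$. At $h=h_0$, the first quantity in \eqref{eq:pencil} is positive and the second equals $1+\eps$. Choose $h_0<h_-<h_+<\eta$ close to $h_0$. Then $M_1$ gives a pair with $\rank(B)=d$ and $\lambda_1>1+\eps$.

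In both cases, a method solving the task returns $\widehat\lambda\leq1+\eps$ with probability at least $\varrho$ for $M=M_0$, and with probability at most $1-\varrho$ for $M=M_1$. The compressions of $C_0$ and $D_0$ are fixed functions of $Q^\T MQ$. By Lem.~\ref{lem:adaptive} and Thm.~\ref{thm:hide}, the two probabilities differ by at most $\delta$ for large $d$. For $\delta<2\varrho-1$, this is a contradiction.

For (vec), take $c=1$ and $M=e_1e_1^\T$, so that $\lambda_1=1$. Normalize the output $v$ and treat it as one further evaluation. By Lem.~\ref{lem:adaptive}, $Ov$ lies in the range of a uniform frame $Q\in\R^{d\times(q+1)}$. Hence
\begin{equation}
\label{eq:overlap}
    f(v)=\frac{t}{\kappa-(\kappa-1)t},\qquad t\coloneqq\scp{Ov}{e_1}^2\leq\|Q^\T e_1\|^2=\gamma+o_\PP(1).
\end{equation}
Success is equivalent to $t\geq\kappa/(\kappa+\eps)=\gamma_{\mathrm{vec}}$, so its probability tends to zero.
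\end{proof}

\begin{remark}[Connection to \cite{Bresch} and \cite{BM}]
The algorithms in \cite{Bresch} report $f(v)$ at an iterate $v$. They are therefore subject to the threshold $\gamma_{\mathrm{vec}}$, for any batch size and with or without curvature information.

For $\kappa=1$, \eqref{eq:overlap} gives $\EE[1-f(v)]\geq1-(q+1)/d$ on instances whose spectral gap equals their spectral width. A bound $K\rho^q$ on the expected error, with $K$ polynomial in $d$, thus forces $1-\rho=\mathcal O(\log(d)/d)$. In this sense, no forward-only method avoids the dimension factor discussed in \cite{BM}. This elementary observation is in line with the low-rank bounds in \cite{HHT}. It says nothing about (val), since the norm of a rank-one matrix is its Frobenius norm and is cheap to estimate.
\end{remark}

\section{Computational Cost and Examples}
\label{sec:complexity}

Alg.~\ref{alg:main} applies each operator $q+1$ times, and all applications can run in parallel. Generating the frame and the Gram matrices costs $\mathcal O(q^2(d+m+\ell))$ operations and $\mathcal O(q(d+m+\ell))$ storage. Each grid point requires one symmetric $q\times q$ eigenvalue problem and no further evaluation. For $B=I_d$ no grid is needed, since Props.~\ref{prop:valid} and~\ref{prop:accurate} give
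\[
    \|A\|^2\leq\theta(C_Q)\leq\Bigl(\frac{1+\sqrt{d/q}}2+o_\PP(1)\Bigr)\|A\|^2
\]
with probability tending to one. The algorithm saves evaluations at the expense of memory. The random-plane methods remain preferable when only a few vectors can be stored.

We count $(Ax,Bx)$ as one evaluation. If $A$ and $B$ may be applied to different vectors, the lower bounds hold for the total number of distinct vectors used.

Tab.~\ref{tab:thresholds} evaluates Thm.~\ref{thm:main} for $\eps=3$, that is, for a factor two in $\|A/B\|$.

\begin{table}[htb]
\centering
\begin{tabular}{cccc}
    \toprule
    $\kappa$ & $\gamma_{\mathrm{vec}}$ & $\gamma_{\mathrm{val}}$ & $\gamma_{\mathrm{cert}}$\\
    \midrule
    $1$ & $0.250$ & $0.020$ & $0.020$\\
    $4$ & $0.571$ & $0.160$ & $0.468$\\
    $100$ & $0.971$ & $0.890$ & $0.970$\\
    \bottomrule
\end{tabular}
\caption{Necessary and sufficient fraction $q/d$ for a factor two in $\|A/B\|$, as $d\to\infty$.}
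\label{tab:thresholds}
\end{table}

For small $\eps$, a method may omit a fraction of about $4\eps/\kappa$ of the $d$ evaluations for the value, against $\eps/\kappa$ for a vector. For large $\eps$, we have $\gamma_{\mathrm{val}}\sim\gamma_{\mathrm{vec}}^2/4$. In contrast, $\gamma_{\mathrm{cert}}$ decreases only to $(\frac{\kappa-1}{\kappa+1})^2$. Below this fraction, no universally valid upper bound is accurate on $\mathcal P_\kappa$ up to any fixed factor. A known lower bound on $B^\T B$, such as the diagonal loading in the beamforming example of \cite{Bresch}, removes this obstruction.

\section{Conclusions}

We determined the asymptotically exact number of forward evaluations for three problems: finding an approximate maximizer of $\|Av\|/\|Bv\|$, computing $\|A/B\|$ under known bounds on $B$, and bounding $\|A/B\|$ from above without relying on such bounds. Independent random directions are optimal for all three, so adaptivity does not improve the leading constant. For the value, the largest Ritz value has to be extrapolated with the help of the remaining ones.

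Our analysis does not cover $\kappa$ or $\eps$ varying with $d$, and the parameters $J$ and $\tau$ were not tuned for moderate dimensions. It also remains open whether $\gamma_{\mathrm{val}}$ can be attained while storing only a bounded number of vectors.

\appendix

\section{Proofs}
\label{sec:app}

\begin{proof}[Proof of Lem.~\ref{lem:graph}]
Almost surely, $u\notin E$ and $u\notin E^\perp$. So $E$ is the graph of a nonzero linear functional on $E'$, which defines $a$.

For part i), the law of $(E',a)$ is invariant under the orthogonal group of $u^\perp$. This group preserves $\|a\|$ and acts transitively on the pairs consisting of a $q$-dimensional subspace and a unit vector in it. Hence $(E',a/\|a\|)$ is uniform and independent of $\|a\|$. Moreover,
\[
    \|a\|^2=\frac{\|Q^\T u\|^2}{1-\|Q^\T u\|^2}
\]
has the law of a ratio of independent $\chi^2_q$ and $\chi^2_{d-q}$ variables.

For part ii), $E\cap u^\perp$ is a hyperplane in both $E$ and $E'$. Apply Cauchy's interlacing theorem to both inclusions.

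For part iii), every $w=x+\scp axu\in E$ satisfies
\begin{equation}
\label{eq:form}
    \scp w{(z-M)w}=\scp x{(z-Y')x}+(z-\mu)\scp ax^2 .
\end{equation}
For $K\succ0$ and $c\neq0$, the minimum of $\scp x{Kx}$ subject to $\scp cx=1$ is $1/\scp c{K^{-1}c}$. Minimizing both sides of \eqref{eq:form} subject to $\scp uw=\scp ax=1$ therefore gives \eqref{eq:schur}. If $y_1<z\leq\mu$, the left-hand side of \eqref{eq:form} is positive for $x\neq0$ and the last term is nonpositive. Thus $z-Y'\succ0$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:edge}]
Put $k\coloneqq d-q$ and realize $E$ as the kernel of a standard Gaussian matrix $\Gamma\in\R^{k\times d}$. For a nonempty closed set $S\subset\mathbb S^{d-1}$, Gordon's inequality \cite[Cor.~1.2]{Gordon} states that
\[
    \EE\min_{x\in S}\|\Gamma x\|\geq\EE\|g'\|-\EE\max_{x\in S}\scp gx,
\]
where $g'\in\R^k$ and $g\in\R^d$ are standard Gaussian. Here $\EE\|g'\|\geq\sqrt{k-1}$.

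Let $z\coloneqq\zeta_M(\omega)+\delta$ and $S\coloneqq\{x\in\mathbb S^{d-1}\mid\scp x{Mx}\geq z\}$, and put $t\coloneqq\delta d/(\omega-\lambda_{\min}(M))$. We may assume $S\neq\emptyset$ and $t>1$. For $x\in S$, the Cauchy--Schwarz inequality gives $\scp gx^2\leq(\omega-z)\scp g{(\omega-M)^{-1}g}$. Therefore,
\[
    \Bigl(\EE\max_{x\in S}\scp gx\Bigr)^2\leq(\omega-z)\tr(\omega-M)^{-1}=k-\delta\tr(\omega-M)^{-1}\leq k-t .
\]
It follows that
\[
    \EE\min_{x\in S}\|\Gamma x\|\geq\sqrt{k-1}-\sqrt{k-t}\geq\frac{t-1}{2\sqrt d}.
\]
The minimum is a $1$-Lipschitz function of $\Gamma$ and vanishes if $y_1\geq z$. Gaussian concentration bounds the probability of this event by $\exp(-(t-1)^2/(8d))$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:resolvent}]
Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $M$ with eigenvalues $\mu_i$. Let $E_i',Y_i',a_i$ be the objects of Lem.~\ref{lem:graph} for $u=u_i$. Restricting $M$ to $u_i^\perp$, with $d-1$ in place of $d$, changes $\zeta_M(\omega)$ by $\mathcal O(1/d)$, uniformly in $i$. By Lem.~\ref{lem:edge} and a union bound, $Y$ and all $Y_i'$ have largest eigenvalue at most $z-\delta$ with probability tending to one. We work on this event.

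All resolvents at $z$ then have spectrum in $[c,1/\delta]$ for a fixed $c>0$. In particular, $\widehat\omega(z)$ is bounded. Part ii) of Lem.~\ref{lem:graph} gives
\[
    \bigl|\tr(z-Y_i')^{-1}-\tr(z-Y)^{-1}\bigr|\leq1/\delta .
\]
Condition on a subspace $E_i'$ with $\lambda_{\max}(Y_i')\leq z-\delta$. By part i) and Bernstein's inequality for weighted sums of squared Gaussians, $\scp{a_i}{(z-Y_i')^{-1}a_i}$ deviates from $\tr(z-Y_i')^{-1}/(d-q)$ by any fixed amount only with exponentially small probability. Another union bound yields
\[
    \max_i\Bigl|\scp{a_i}{(z-Y_i')^{-1}a_i}-\frac{\tr(z-Y)^{-1}}{d-q}\Bigr|=o_\PP(1).
\]
The quotient in this display is bounded away from zero. With $R_i\coloneqq\scp{u_i}{Q(z-Y)^{-1}Q^\T u_i}$, equation \eqref{eq:schur} thus gives
\[
    \max_i\bigl|R_i^{-1}-(\widehat\omega(z)-\mu_i)\bigr|=o_\PP(1).
\]
Since $R_i^{-1}\geq\delta$, this proves the lower bound on $\widehat\omega(z)$. It also allows us to take reciprocals. Summing over $i$ and using $\sum_iR_i=\tr(z-Y)^{-1}$ gives the trace relation. Inserting this relation into the definitions of $\zeta_M$ and $\widehat\omega$ gives the last assertion.
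\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:trace}]
Take $M=\diag(I_r,0)$, so that $Y=U^\T U$, and $\omega=1+\eta$. The norm bound follows from Lem.~\ref{lem:edge} and \eqref{eq:zeta}.

The equation $\zeta_*(x)=z$ is the quadratic equation
\[
    \gamma x^2+(\gamma+p-z)x+p(1-z)=0 .
\]
Its roots are $h$ and some $\bar h>\eta$. By Lem.~\ref{lem:resolvent}, the distance of $\widehat\omega(z)-1$ to $\{h,\bar h\}$ tends to zero in probability. The same argument applies to a fixed $z'\in(1-p,z)$, and both roots for $z'$ exceed $h$. Since $\widehat\omega(z)\geq\widehat\omega(z')$, the root $h$ is excluded. Hence $\widehat\omega(z)=1+\bar h+o_\PP(1)$, and the trace relation gives
\[
    \frac zd\tr(z-Y)^{-1}=z\Bigl(\frac p{\bar h}+\frac{1-p}{1+\bar h}\Bigr)+o_\PP(1)=\gamma+\frac p{\bar h}+o_\PP(1).
\]
The matrices $UU^\T\in\R^{r\times r}$ and $Y\in\R^{q\times q}$ have the same nonzero eigenvalues. Therefore,
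\[
    \frac zd\tr(z-UU^\T)^{-1}=\frac zd\tr(z-Y)^{-1}+\frac{r-q}d=\frac{p(1+\bar h)}{\bar h}+o_\PP(1).
\]
Evaluating the quadratic polynomial at $0$ and $-1$ gives $\gamma h\bar h=p(1-z)$ and $\gamma(1+h)(1+\bar h)=(1-p)z$. Thus
\[
    \frac{1-z}z=\frac{(1-p)h\bar h}{p(1+h)(1+\bar h)} .
\]
Multiplying the last two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:tilt}]
We use the following consequence of the Brascamp--Lieb inequality \cite[Thm.~4.1]{BL}. If a probability measure on a convex body has density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq cI$ and $c>0$, then $\Var(F)\leq c^{-1}\EE\|\nabla F\|^2$ for every smooth $F$.

In the expansion
\[
    -\log\det(I_r-XX^\T)=\sum_{j\geq1}\frac1j\tr(XX^\T)^j,
\]
each term is convex, being a multiple of a power of a Schatten norm. The first term is $\|X\|_F^2$. So the Hessian of $-\frac N2\log\det(I_r-XX^\T)$ is at least $NI$.

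The second derivative of $\tr(XX^\T)^j$ in a direction $H$ is a sum of $2j(2j-1)$ traces. On $\mathcal K$, each of them is bounded in modulus by $b^{j-1}\|H\|_F^2$. Put $\varphi_t\coloneqq\tilde\varphi+t(\varphi-\tilde\varphi)$. Since the radii of convergence exceed $b$, the Hessian of $L_{\varphi_t}$ is bounded on $\mathcal K$, independently of $d$ and $t\in[0,1]$. For large $d$, the inequality above therefore applies to every $\PP_{\varphi_t}$ with $c=N/2$.

We have $\nabla L_\psi(X)=2\psi'(XX^\T)X$, so that $\|\nabla L_\psi\|_F^2\leq4r|\psi|_*^2$. Together with $r\leq N$, this gives
\[
    \Var_{\varphi_t}(L_\psi)\leq8|\psi|_*^2,\qquad t\in[0,1].
\]
Finally, every bounded measurable $F$ satisfies
\[
    \Bigl|\frac{\mathrm d}{\mathrm dt}\EE_{\varphi_t}F\Bigr|
    =\bigl|\Cov_{\varphi_t}(F,L_{\varphi-\tilde\varphi})\bigr|
    \leq\sqrt{8\Var_{\varphi_t}(F)}\;|\varphi-\tilde\varphi|_* .
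\]
Integrate over $t\in[0,1]$. The choice $F=L_\psi$ gives the second bound. Indicator functions have variance at most $\frac14$ and give the third.
\end{proof}

\end{document}
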